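# The Price of Decomposability in Multi-Agent Reinforcement Learning with Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a team of $K$ agents loses when each agent acts on its own state alone, given independent transitions and a monotone submodular reward. Let $\rho_K$ be the worst-case ratio between the values of the best such decomposable policy and the best joint policy. Coverage rewards suggest the answer $1-(1-1/K)^K$. We show that this is wrong for both small and large teams:
$$\rho_2=\frac12\Big(1+\frac1e\Big)\approx0.684,\qquad \rho_K=1-\frac1e+\Theta\Big(\frac1{K\log K}\Big).$$
For every fixed $K\ge2$, the same number is the exact computational threshold. A decomposable policy with ratio $\rho_K$ can be found in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no larger constant is achievable, even against the best decomposable policy. For unknown dynamics, decomposable policies attain $\rho_K$-regret $\tilde O(H^2KS\sqrt{AT})$.

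## 1 Introduction

In cooperative tasks such as surveillance and exploration, the contributions of different agents overlap. Chen, Qian, Xing, Zhou and Crawford [1] model these tasks as multi-agent reinforcement learning with submodular rewards (MARLS). They work with decomposable policies, in which each agent consults only its own state. They prove that a greedily built decomposable policy earns half the value of the optimal joint policy.

This guarantee combines two losses, one from greedy optimization and one from decomposability. The second is paid by every algorithm, and it measures what communication is worth to the team. We therefore ask: *what does decomposability cost a team of a given size, for instance a pair of drones?*

For the coverage rewards that motivate MARLS, a standard calculation gives $1-(1-1/K)^K$. This is $3/4$ for two agents and exceeds $1-1/e$ by about $1/(2eK)$ for large teams. For general submodular rewards, the correlation gap gives the lower bound $1-1/e$. Coverage functions are the usual worst case in submodular maximization, so one might expect them to be the worst case here. They are not.

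Our contributions are the following.

1. We express $\rho_K$ as an extremal problem that involves no dynamics, and give a policy attaining it (Theorem 1).
2. We solve this problem exactly for two agents (Theorem 2) and find the order of $\rho_K-(1-1/e)$ for all $K$ (Theorem 3).
3. We prove that $\rho_K$ is also the approximation threshold for computing the best decomposable policy, for each fixed $K\ge2$ (Theorem 4). In this regime the best *joint* policy is computable in polynomial time.
4. As a corollary, we raise the factor in the regret guarantee of [1] from $1/2$ to the optimal $\rho_K$ (Corollary 5).

## 2 Related Work

### 2.1 Decentralized Planning

Transition-independent decentralized MDPs were introduced by Becker et al. [2], and solving them exactly is NP-complete [3]. Kumar et al. [4] gave approximation guarantees under submodular rewards. Zolfimoselo et al. [5] extend [1] to rewards on whole trajectories and recover the factor $1/2$ in the present setting.

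The hardness result of [1] needs a growing number of agents. With two agents and a single decision, the problem is a free game, which has a quasi-polynomial additive approximation scheme [6]. Theorem 4 relies on a long horizon. Its proof uses the sum-check technique [7] and the small-space evaluation of multilinear extensions [8]. Composing a gap gadget with label cover follows Feige [9].

### 2.2 Correlation Gaps

The bound $1-1/e$ on the correlation gap of monotone submodular functions is due to Calinescu et al. [10] and Agrawal et al. [11]. The closest work to ours is by Fujii [12]. In one-shot Bayesian games with independent types, he shows that strategies depending only on a player's own type earn $1-1/e$ of the optimum, and that this is tight as the number of players tends to infinity. His argument samples independently from the marginals of an optimal solution. We use the same policy, extended over time by the standard occupancy-measure construction [13]. Thus $\lim_K\rho_K=1-1/e$ is essentially his result.

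Husić et al. [14] refine the correlation gap of matroid rank functions in terms of rank and girth. We know of no earlier determination of the gap for general monotone submodular functions when each of a given number of agents draws one element.

## 3 Preliminaries

### 3.1 Multi-Agent MDP with Submodular Reward

There are $K\ge2$ agents, a horizon $H$, a state space $\mathcal S$ of size $S$, and an action space $\mathcal A$ of size $A$. The initial joint state is fixed. At step $h$, agent $i$ moves according to $P_{i,h}(\cdot\mid s^i_h,a^i_h)$, independently of the others. The team receives
$$f\big(\{(s_h^1,a_h^1),\dots,(s_h^K,a_h^K)\}\big),$$
where $f:2^{\mathcal S\times\mathcal A}\to[0,1]$ is monotone, submodular and given by a value oracle.

Write $V^\pi$ for the expected total reward of a policy and $V^*$ for its maximum over joint policies. A policy is *decomposable* if $\pi_h(\mathbf s,\mathbf a)=\prod_i\pi_{i,h}(s^i,a^i)$. Let $V^{\rm dec}$ be the best value of such a policy.

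**Definition 1.** The *price of decomposability* $\rho_K$ is the infimum of $V^{\rm dec}/V^*$ over all $K$-agent instances with $V^*>0$.

For coverage rewards the infimum is $1-(1-1/K)^K$. The lower bound follows by applying
$$1-\prod_i(1-p_i)\ge\big(1-(1-1/K)^K\big)\min\Big\{1,\sum_ip_i\Big\}$$
from [15] to each object, under the policy of Algorithm 1 below. The upper bound is the instance of Appendix A built from the function (1).

### 3.2 Profiles

Consider the array $[K]\times\mathbb N$, whose elements we call cells. Rows represent agents, and a column represents one perfectly coordinated joint choice.

**Definition 2.** A *profile* is a nonnegative, nonincreasing, supermodular function $g$ on finite sets of cells such that

- $g$ is invariant under permutations of rows and of columns;
- $g(\emptyset)=1$, and $g(U)=0$ whenever $U$ contains a full column.

One should read $g(U)$ as the reward still missing after $U$ has been collected. For $n\in\mathbb N_0^K$, write $g(n)$ for the value on a set with $n_i$ cells in row $i$, all in different columns. Put
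$$\gamma_K=\sup_g\, g(\mathbf 1),\qquad \mathbf 1=(1,\dots,1).$$

For example, let $m_k$ be the number of cells of column $k$ outside $U$. The *coverage profile* is
$$z(U)=\prod_k\frac{m_k}{K},\qquad\text{with}\quad z(\mathbf 1)=\Big(1-\frac1K\Big)^K. \tag{1}$$

## 4 Main Results

### 4.1 From Joint Policies to Profiles

**Algorithm 1** (Marginal Policy).

1. Compute an optimal joint policy $\pi^*$ by backward induction.
2. Compute the law $\mu_{i,h}$ of $(s_h^i,a_h^i)$ under $\pi^*$, for all $i$ and $h$.
3. Return $\pi_{i,h}(s,a)=\mu_{i,h}(s,a)/\sum_{a'}\mu_{i,h}(s,a')$, choosing arbitrarily where the denominator vanishes.

The running time is polynomial in $H$ and $(SA)^K$.

**Theorem 1.** *We have $\rho_K=1-\gamma_K$, and Algorithm 1 returns a decomposable policy with $V^\pi\ge\rho_KV^*$. The infimum defining $\rho_K$ is approached by instances with $H=2$.*

The proof is in Appendix A. In particular, the loss does not accumulate over the horizon.

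### 4.2 The Price for Two Agents and for Large Teams

**Technical Overview.** For two agents, convexity along the rows gives a chain of inequalities with a three-term recurrence. Its decaying solution produces the constant $e$ and also defines an extremal profile. The analysis for general $K$ has two parts.

**Part I: Lower bound.** A profile with $g(\mathbf 1)$ close to $1/e$ must be nearly linear in each row on typical sets, and a fresh column must remove the missing reward almost additively. These properties cannot persist when about $xK$ cells are concentrated in one row. We carry this failure back to typical sets by repeatedly doubling the number of occupied rows. There are $O(\log K)$ doublings, and each loses a factor of about $1-x$. Taking $x\approx1/\log K$ leaves a gain of order $1/(K\log K)$.

**Part II: Upper bound.** The coverage profile falls short of $1/e$ because it is strictly convex in each row. We cancel this convexity by subtracting coverage functions tilted toward single rows. A tilt must be switched off as columns fill up, and doing so damages supermodularity. We use $\Theta(\log K)$ tilts that switch off at different scales, which reduces the cost of repair by a factor of $\log K$.

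**Theorem 2** (Two agents). $\rho_2=\frac12\big(1+\frac1e\big)$.

**Theorem 3** (All team sizes). *There is an absolute constant $C'$ such that, for all $K\ge2$,*
$$\frac1{20000\,K\ln K}\ \le\ \rho_K-\Big(1-\frac1e\Big)\ \le\ \frac{C'}{K\ln K}.$$

The proofs are in Appendix B. Thus communication can increase the value of a pair of agents by up to $2e/(e+1)-1\approx46\%$, compared with $33\%$ under coverage rewards. Every finite team does strictly better than $1-1/e$, but by a margin of smaller order than coverage suggests.

### 4.3 The Approximation Threshold for Known $P$

Theorem 1 compares with $V^*$. One might hope for a better ratio against the smaller benchmark $V^{\rm dec}$.

**Theorem 4.** *Fix $K\ge2$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm always returns a decomposable policy of value at least $(\rho_K+\epsilon)V^{\rm dec}$. This holds even under the promise that $V^{\rm dec}=V^*$.*

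The proof is in Appendix C. Hence Algorithm 1 has the optimal ratio for each fixed team size, and for two agents the threshold is exactly $(1+1/e)/2$.

### 4.4 Learning with Unknown Transition Dynamics

As in [1], the $\alpha$-regret of the policies $\pi^1,\dots,\pi^T$ played over $T$ episodes is $\mathcal R_{T,\alpha}=\sum_k(\alpha V^*-V^{\pi^k})$.

**Corollary 5.** *There is a learner that plays decomposable policies, calls Algorithm 1 once per episode, and satisfies*
$$\mathbb E\,\mathcal R_{T,\rho_K}\le H+12H^2KS\sqrt{AT\iota},\qquad\iota=\ln(2S^2AHKT^2).$$
*For each $\alpha>\rho_K$, there is an instance on which all decomposable policies incur $\alpha$-regret linear in $T$.*

The proof, in Appendix D, is a routine optimism argument in the style of R-max [16].

Unlike the algorithms of [1], ours run in polynomial time only for fixed $K$. We do not know whether the ratio $\rho_K$ can be reached in time polynomial in $K$. The exact value of $\rho_K$ for $K\ge3$ also remains open.

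## References

[1] W. Chen, C. Qian, S. Xing, Y. Zhou, V. G. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[2] R. Becker, S. Zilberstein, V. Lesser, C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 2004.

[3] C. V. Goldman, S. Zilberstein. Decentralized control of cooperative systems: categorization and complexity analysis. *JAIR*, 2004.

[4] R. R. Kumar, P. Varakantham, A. Kumar. Decentralized planning in stochastic environments with submodular rewards. *AAAI*, 2017.

[5] Y. Zolfimoselo, N. Geroliminis, M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.

[6] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[7] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.

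[8] G. Cormode, J. Thaler, K. Yi. Verifying computations with streaming interactive proofs. *PVLDB*, 2011.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

[10] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[11] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. arXiv:0902.1792, 2009.

[12] K. Fujii. The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.

[13] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[14] E. Husić, Z. K. Koh, G. Loho, L. A. Végh. On the correlation gap of matroids. arXiv:2209.09896, 2022.

[15] M. X. Goemans, D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.

[16] R. I. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

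[17] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[19] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 1959.

# Appendix

The standard facts used below (Lemmas 4–7) are collected in Appendix E.

## A Appendix for Section 4.1

**Proof of Theorem 1.**

*The guarantee.* Let $X=(X_1,\dots,X_K)$ be random state-action pairs with any joint law. Put $c=\mathbb Ef(\{X_1,\dots,X_K\})$ and $c_0=f(\emptyset)$. Take independent copies $X^{(1)},X^{(2)},\dots$ of $X$ and define
$$F(U)=\mathbb Ef\big(\{X_i^{(k)}:(i,k)\in U\}\big).$$
This function is monotone, submodular and invariant under column permutations. It equals $c$ on a full column. Moreover, $F(\mathbf 1)$ is the expected reward when the $X_i$ are drawn independently from their marginals.

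If $c>c_0$, average $(c-F)_+/(c-c_0)$ over row permutations. By Lemma 4 the result is a profile, and averaging does not change the value at $\mathbf 1$. Hence
$$F(\mathbf 1)\ge c-\gamma_K(c-c_0)\ge(1-\gamma_K)c. \tag{2}$$
If $c=c_0$, then (2) follows from monotonicity.

Under any joint policy, the marginals satisfy
$$\sum_{a'}\mu_{i,h+1}(s',a')=\sum_{s,a}\mu_{i,h}(s,a)P_{i,h}(s'\mid s,a).$$
By induction on $h$, agent $i$ has the same laws $\mu_{i,h}$ under the output of Algorithm 1. Under that policy the agents are independent. Summing (2) over the steps gives $V^\pi\ge(1-\gamma_K)V^*$.

*Tightness.* Fix a profile $g$ and an integer $m$, and index columns by $[m]^K$. Let $H=2$ and $\mathcal A=[m]^K$. In the first step agent $i$ moves to the state $(i,x_i)$, with $x_i$ uniform in $[m]$.

Associate with the pair $((i,x),a)$ the cell in row $i$ whose column is $a$ with its $i$th coordinate replaced by $x$. Pairs at the initial state have no cell. Let $f$ be $1-g$ evaluated on the associated cells. This function is monotone and submodular.

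A joint policy plays $a=(x_1,\dots,x_K)$ for every agent and fills a column, so $V^*=1$. Under a decomposable policy, the column of agent $j\ne i$ is independent of $x_i$. So agents $i$ and $j$ share a column with probability at most $1/m$, and $V^{\rm dec}\le1-g(\mathbf 1)+K^2/m$. Let $m\to\infty$ and take the supremum over $g$. ∎

## B Appendix for Section 4.2

### B.1 Key Lemma

For a profile $g$, put $D_ig(n)=g(n)-g(n+e_i)$. For $R\subseteq[K]$, take a set representing $n$, add the cells of one fresh column in all rows *outside* $R$, and call the resulting value $y_R(n)$. Thus $y_\emptyset=0$ and $y_{[K]}=g$.

**Lemma 1.**

(a) *The functions $g(n)$ and $y_R(n)$ are convex in each coordinate.*

(b) $g(n)-\sum_{i\notin R}D_ig(n)\le y_R(n)\le\sum_{i\in R}D_ig(n)$. *In particular, $g\le\sum_iD_ig$.*

(c) *If $R^+$ is obtained from $R$ by adding each other row independently with probability $\theta$, then $\mathbb Ey_{R^+}(n)\le(1-\theta)y_R(n)+\theta g(n)$.*

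**Proof.** For (a), apply supermodularity to two cells of row $i$ in fresh columns.

For (b), fill the fresh column one cell at a time, starting with the rows outside $R$. The cell in row $i$ lowers the value by at most $D_ig(n)$. The value passes from $g(n)$ through $y_R(n)$ to $0$.

For (c), note that $R\mapsto y_R(n)$ is supermodular, and order the rows outside $R$. Each is added with probability $\theta$. Its increment is then at most its increment when all earlier rows have been added. The latter increments sum to $g(n)-y_R(n)$. ∎

### B.2 Proof of Theorem 2

We show that $\gamma_2=(e-1)/(2e)$. Define
$$c_i=\sum_{k\ge0}\frac{k+1}{(k+i)!},\qquad\text{so that}\quad c_0=2e,\quad c_1=e,\quad c_2=1,\quad c_3=3-e.$$
Termwise comparison gives $c_{i+1}\le c_i/(i+1)$. Collecting terms and telescoping gives
$$c_i-(i+2)c_{i+1}+ic_{i+2}=\frac i{i!}+\sum_{n\ge i}\frac{1-n}{n!}=0. \tag{3}$$

**Step 1: An extremal profile.** Define a symmetric function on $\mathbb N_0^2$ by
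$$\varphi(i,j)=c_i-jc_{i+1}\qquad\text{for }j\le i+1.$$
The two prescriptions for $|i-j|=1$ agree by (3), and $\varphi\ge0$.

Put $b_j=c_j-c_{j+1}=\sum_{n\ge j}1/n!$. By (3),
$$\delta(i,j):=\varphi(i,j)-\varphi(i,j+1)=\begin{cases}c_{i+1},&j\le i,\\ c_{j+1}+(j-i)b_{j+1},&j\ge i.\end{cases}$$
This is nonnegative and nonincreasing in $i$. It is also nonincreasing in $j$, because for $j\ge i$,
$$\delta(i,j)-\delta(i,j+1)=(j-i+1)(b_{j+1}-b_{j+2})\ge0.$$
Finally,
$$\varphi(i+1,j)\le\delta(i,j). \tag{4}$$
Indeed, (4) says $\varphi(i+1,j)+\varphi(i,j+1)\le\varphi(i,j)$, which is symmetric in $i$ and $j$. For $j\le i$ it reads $c_{i+1}-jc_{i+2}\le c_{i+1}$.

Let $g(U)=0$ if $U$ contains a full column. Otherwise let $g(U)=\varphi(i,j)/(2e)$, where $i,j$ are the row counts of $U$. Adding the cell $(2,k)$ lowers $2e\,g$ by

- $0$, if $U$ has a full column;
- $\varphi(i,j)$, if it has none and $(1,k)\in U$;
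- $\delta(i,j)$, otherwise.

By (4) and the monotonicity of $\varphi$ and $\delta$, this amount does not increase when any cell is added to $U$. The other row is symmetric. So $g$ is a profile, and $g(1,1)=(c_1-c_2)/(2e)=(e-1)/(2e)$.

**Step 2: A chain of inequalities.** Let $g$ be any profile, and put $u_i=g(i,0)$ and $v_i=g(i,i-1)$. Lemma 1(b) gives
$$g(i,1)\le u_i-u_{i+1}. \tag{5}$$
For $i\ge2$, apply convexity of $g(i,\cdot)$ on $[1,i+1]$ and on $[0,i+1]$. Since $g(i,i+1)=v_{i+1}$, we obtain
$$v_i\le\frac2i(u_i-u_{i+1})+\frac{i-2}{i}v_{i+1},\qquad v_i\le\frac2{i+1}u_i+\frac{i-1}{i+1}v_{i+1}. \tag{6}$$
The profile of Step 1 satisfies both with equality. For it, $v_i=\theta_iu_i$, where
$$\theta_i=1-(i-1)c_{i+1}/c_i\in(0,1].$$

By (3), $\theta_i=(2+\theta_{i+1})/(i+1+\theta_{i+1})\le3/(i+2)$. Consequently
$$(i-2)\theta_{i+1}\le\frac{(i-2)(2+\theta_{i+2})}{i+2}\le\frac{2i-1}{i+2}\le2.$$
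By the intermediate value theorem, some convex combination of the inequalities (6), with weights independent of $g$, therefore has the form
$$v_i\le\kappa_iu_i+\lambda_i(v_{i+1}-\theta_{i+1}u_{i+1}),\qquad0\le\lambda_i\le\frac{i-1}{i+1}.$$
Equality for the profile of Step 1 forces $\kappa_i=\theta_i$. Iterating, and using $v_i-\theta_iu_i\le1$, gives
$$v_2-\theta_2u_2\le\prod_{i=2}^n\frac{i-1}{i+1}\longrightarrow0.$$

**Step 3: Final bound.** Since $\theta_2=e-2$, convexity and (5) give
$$2g(1,1)\le u_1+v_2\le u_1+(e-2)\big(u_1-g(1,1)\big).$$
Inequality (5) at $i=0$ gives $u_1\le1/2$. Hence $g(1,1)\le(e-1)/(2e)$. ∎

### B.3 The Lower Bound in Theorem 3

Let $B_t$ be a vector of $K$ independent Bernoulli$(t)$ variables, and put $\beta_g(t)=\mathbb Eg(B_t)$. Then
$$\beta_g'(t)=-\sum_i\mathbb E\big[D_ig(B_t)\mid(B_t)_i=0\big]. \tag{7}$$

**Lemma 2.** *If $\eta\ge0$ and a profile satisfies $\beta_g(t)\ge e^{-t}-\eta t$ on $[0,1/4]$, then $\eta\ge1/(1800K\ln K)$.*

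**Proof.** Put $x=1/(64\ln K)$, so $x<0.023$. Let $R$ contain each row independently with probability $q$. Given $R$, let the $N_i$ be independent Poisson$(t/q)$ variables for $i\in R$, and zero for $i\notin R$. Define
$$G(q,t)=\mathbb Eg(N),\qquad Y(q,t)=\mathbb Ey_R(N).$$
Write $G(q)$ and $Y(q)$ for their averages over an exponentially distributed $t$ with mean $x$. We track
$$Z(q)=\frac q{1+x}-Y(q).$$

By Lemma 1(b),
$$\partial_tG(q,t)=-\frac1q\,\mathbb E\sum_{i\in R}D_ig(N)\le-\frac{Y(q,t)}q.$$
Integration by parts gives
$$G(q)\le1-xY(q)/q. \tag{8}$$

**Step 1: Very few rows.** Let $q_0$ be the power of two in $(x/(4K),\,x/(2K)]$. We have $G(q_0)\ge\Pr(R=\emptyset)\ge1-q_0K$, so (8) yields $Y(q_0)\le q_0^2K/x\le q_0/2$. Thus $Z(q_0)\ge x/(9K)$.

**Step 2: Doubling.** Let $q\le1/8$ and draw $(R,N)$ with parameters $(2q,t)$. Keep each row of $R$ with probability $1/2$ to form $R'$. Let $N'$ be Poisson$(t/q)$ on $R'$ and zero elsewhere. Conditioning on $R$, Lemmas 1(a) and 5 give $\mathbb Ey_R(N)\le\mathbb Ey_R(N')$.

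The pair $(R',N')$ has parameters $(q,t)$. Given this pair, each row outside $R'$ belongs to $R$ independently with probability $\theta=q/(1-q)$. Lemma 1(c) and (8) now give
$$Y(2q)\le(1-\theta)Y(q)+\theta G(q)\le\frac{(1-2q-x)Y(q)+q}{1-q}.$$
The function $q/(1+x)$ satisfies this recursion with equality. Hence $Z(2q)\ge(1-2q-x)Z(q)$ whenever $Z(q)\ge0$.

We reach $q=1/4$ after at most $\log_2(K/x)$ doublings. Along the way the terms $2q$ sum to at most $1/2$, and $x\log_2(K/x)<0.15$. The product of the factors is thus at least $1-0.5-0.15>1/3$, so
$$Z(1/4)\ge\frac x{27K}=\frac1{1728K\ln K}. \tag{9}$$

**Step 3: Many rows.** Let $q=1/4$ and $t\le1/4$. By Lemma 5, replacing Poisson$(4t)$ by Bernoulli$(4t)$ can only lower $Y(q,t)$. After this replacement $N$ has the law of $B_t$. The left inequality of Lemma 1(b), together with (7), gives
$$Y(1/4,t)\ge\beta_g(t)+\tfrac34\beta_g'(t)=\tfrac14e^{-t}-w(t)-\tfrac34w'(t),$$
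where $w(t)=e^{-t}-\beta_g(t)\le\eta t$ and $w(0)=0$.

After integration by parts, $\int_0^{1/4}x^{-1}e^{-t/x}(w+\frac34w')\,dt$ is a positive linear functional of $w$. It is therefore at most its value at $w=\eta t$, which is at most $\eta(x+\frac34)\le\eta$. Using $Y\ge0$ for $t>1/4$, we get
$$Z(1/4)\le\eta+\tfrac14e^{-1/(4x)}=\eta+\tfrac14K^{-16}.$$
Comparing with (9) proves the lemma. ∎

**Proof of the lower bound.** Let $g$ be a profile. By (7) and Lemma 1(a,b), $\beta_g'\le-\beta_g$. So $M(t)=e^t\beta_g(t)$ is nonincreasing, from $M(0)=1$ to $M(1)=e\,g(\mathbf 1)=:1-\epsilon$. We may assume $\epsilon\le1/2$.

Define
$$\hat g(U)=2\int_0^{1/2}e^u\,\mathbb Eg(U\cup B_u)\,du,$$
where the cells of $B_u$ are placed in distinct fresh columns. Then $c:=\hat g(\emptyset)=2\int_0^{1/2}M\ge1/2$, and $\hat g/c$ is a profile.

By Lemma 5, a sum of independent Bernoulli$(u)$ and Bernoulli$(t)$ variables dominates Bernoulli$(u+t)$. For $t\le1/2$ it follows that
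$$\mathbb E\hat g(B_t)\ge2e^{-t}\int_0^{1/2}M(u+t)\,du\ge e^{-t}(c-2\epsilon t).$$
Lemma 2 therefore applies to $\hat g/c$ with $\eta=4\epsilon$. This gives
$$\frac1e-g(\mathbf 1)=\frac\epsilon e\ge\frac1{7200\,e\,K\ln K}\ge\frac1{20000\,K\ln K}.\qquad∎$$

### B.4 The Upper Bound in Theorem 3

We may assume that $K$ is large. The notation $\lesssim$ hides absolute constants.

**Step 1: The construction.** For a set $U$, let $m_k$ and $z$ be as in (1). Put $\alpha_k=m_k/K$, and let $n_i$ be the number of cells of $U$ in row $i$. For $0<p\le1/2$ define
$$z_{i,p}(U)=\prod_k\big((1-p)\alpha_k+p\,\mathbb I[(i,k)\notin U]\big),\qquad W_{i,p}=z_{i,p}-z,\qquad Q_p=\frac1{p^2}\sum_iW_{i,p}.$$
If $U$ has no full column, put $t_k=1/\alpha_k-1$ and $u_p=\prod_k(1+pt_k)$. Then
$$\frac{z_{i,p}}z=(1-p)^{n_i}\prod_{k:(i,k)\notin U}(1+pt_k)\le u_p. \tag{10}$$
The quantity $u_p$ is nondecreasing in $U$ and convex in $p\in[0,1]$, with $u_0=1$ and $u_1=1/z$.

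Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Let $L=\lfloor\frac13\log_2K\rfloor$ and $\zeta=1/(LK)$. Let $C\ge1$ be a constant, to be chosen in Step 4. For $16\le j\le L$, put
$$p_j=2^{-j},\qquad\chi_j(U)=\chi\Big(\frac{u_{p_j}(U)}j\Big),\qquad\omega_j=\Big(1-\frac{2C}L\Big)\frac{2j}{L(L+3)},$$
with $\chi_j=0$ on sets that contain a full column. Note that $1-O(C/L)\le\sum_j\omega_j\le1$. Define
$$\Gamma=-\frac1{K^2}\sum_{j=16}^L\omega_j\chi_jQ_{p_j},\qquad\Phi(y)=y-\frac C{L^2K}\ln\Big(1+\frac y\zeta\Big),\qquad\Psi=\Phi(z)+\Gamma.$$
We have
$$\Phi'(y)\ge1-\frac CL,\qquad\Phi''(y)=\frac C{L^2K(y+\zeta)^2}. \tag{11}$$
The function $\Psi$ has the symmetries of a profile and vanishes on sets that contain a full column. In Steps 2–4, $U$ has no full column.

**Step 2: Difference formulas and monotonicity.** Let $c=(i,k)$ and $c'=(i',l)$ be distinct cells outside $U$. Write $\partial_cF(U)=F(U+c)-F(U)$. Let $U^k$ be $U$ with column $k$ emptied, so that $z(U^k)=Kz/m_k$. Functions without an argument are evaluated at $U$.

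Call $j$ *active* if $u_{p_j}<j/4$. If $j$ is not active, then $\chi_j$ vanishes on all supersets of $U$. Fix an active $j$, write $p=p_j$, and drop the subscript $p$ from $z_{i,p}$, $W_{i,p}$ and $Q_p$.

Activity gives $m_k\ge pK/j\ge K^{2/3}/L$ for all $k$. Differentiating $\ln u_p=\sum_k\ln(1-p+pK/m_k)$ in the $m_k$ therefore shows
$$|\partial_c\chi_j|,\ |\partial_c\chi_j(U+c')|\lesssim\frac{\min\{1,p/\alpha_k\}}{m_k},\qquad|\partial_c\partial_{c'}\chi_j|\lesssim\frac1{m_km_l}. \tag{12}$$

The definitions give the identity
$$\partial_cQ=-\frac{1-p}KQ(U^k)-\frac1pW_i(U^k). \tag{13}$$
The right side does not depend on column $k$, so $\partial_c\partial_{c'}Q=0$ when $l=k$. When $l\ne k$, we can difference (13) again using
$$\partial_{c'}W_i(U^k)=-\Big(\frac{1-p}K+p\,\mathbb I[i=i']\Big)z_i(U^{kl})+\frac{z(U^{kl})}K.$$

By (10), $|W_i|\le jz$ on all subsets of $U$. Put $\Lambda=LK^{2/3}\ge j/p^2$, and note that $\Lambda/K=o(1/L)$. We obtain
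$$|Q|\le\Lambda Kz,\qquad|\partial_cQ|\le\frac{2\Lambda Kz}{m_k},\qquad\big|\partial_c\partial_{c'}Q-\mathbb I[i=i']z_i(U^{kl})\big|\le\frac{3\Lambda Kz}{m_km_l}\quad(l\ne k). \tag{14}$$

We will also use the product rule
$$\partial_c\partial_{c'}(\chi_jQ)=\chi_j(U+c+c')\,\partial_c\partial_{c'}Q+\partial_{c'}\chi_j(U+c)\,\partial_cQ+\partial_c\chi_j(U+c')\,\partial_{c'}Q+Q\,\partial_c\partial_{c'}\chi_j. \tag{15}$$

From (12) and (14), $|\Gamma|\le(\Lambda/K)z$ and $|\partial_c\Gamma|\lesssim(\Lambda/K)z/m_k$. On the other hand, (11) gives $\partial_c\Phi(z)\le-(1-C/L)z/m_k$. Hence $\Psi$ is nonincreasing, and $\Psi\le2z$.

**Step 3: Cells in different columns.** The function $\Phi(y)-(1-C/L)y$ is convex and nondecreasing. By Lemma 4,
$$\partial_c\partial_{c'}\Phi(z)\ge\Big(1-\frac CL\Big)\frac z{m_km_l}.$$
By (10), (12), (14) and (15),
$$\partial_c\partial_{c'}\Gamma\ge-\Big(\sum_{j\text{ active}}\omega_ju_{p_j}+o(1/L)\Big)\frac z{m_km_l}.$$

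Let $j_0$ be the least active index, if there is one. Convexity in $p$ gives $u_{p_j}\le1+2^{j_0-j}j_0/4$ for $j\ge j_0$. Therefore
$$\sum_{j=j_0}^Lj\,u_{p_j}\le\sum_{j=j_0}^Lj+\frac{j_0(j_0+1)}2=\frac{L(L+1)}2+j_0\le\frac{L(L+3)}2.$$
So $\sum_{j\text{ active}}\omega_ju_{p_j}\le1-2C/L$, and $\partial_c\partial_{c'}\Psi\ge0$.

**Step 4: Cells in the same column.** Now $l=k$, and the first term of (15) vanishes. An index $j$ contributes only if it is active and $\chi_j(U+c+c')<1$. Since $m_k$ is large, this forces
$$j/10\le u_{p_j}<j/4,\qquad\text{and hence}\qquad u_{p_j}-1\ge j/32. \tag{16}$$
At most three indices satisfy (16), because $u_{p/2}-1\le(u_p-1)/2$. For these we need sharper bounds than (14).

**Lemma 3.** *If $j$ satisfies (16), then $|Q|\lesssim K/j$ and $|\partial_cQ|\lesssim1+1/(j\alpha_k)$.*

**Proof.** Put $\nu=|U|/(2K)$, $v=u_{1/2}$ and $\alpha_*=\min_k\alpha_k$. Then
$$zv=\prod_k\frac{1+\alpha_k}2\le e^{-\nu},\qquad\ln v\le\frac12\sum_kt_k\le\frac\nu{\alpha_*}. \tag{17}$$
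Let $I_i=\{k:(i,k)\notin U\}$. Expanding (10) and using $p\le1/2$ gives
$$-pn_i\le\frac{z_i}z-1\le p\sum_{k\in I_i}t_k+4p^2\prod_{k\in I_i}\Big(1+\frac{t_k}2\Big).$$

We sum this over $i$. Both $\sum_in_i$ and $\sum_i\sum_{k\in I_i}t_k=\sum_km_kt_k$ equal $|U|$. The last product is at most $v$ for the $\alpha_*K$ rows that are missing from a fullest column. For the other rows it is at most $2\alpha_*v$. Hence, for every set without a full column,
$$|Q|\le\frac{z|U|}p+12K\alpha_*e^{-\nu}. \tag{18}$$

Under (16), convexity gives $j/32\le u_p-1\le2pv$, so $v\ge j/(64p)\ge2^{j-2}$. By (17),
$$z\lesssim pe^{-\nu}/j,\qquad\alpha_*\lesssim\nu/j.$$
Then (18) gives $|Q|\lesssim K\nu e^{-\nu}/j\lesssim K/j$.

Next apply (18) to $U^k$. We have $\alpha_kz(U^k)=z$, $\alpha_k\alpha_*(U^k)\le\alpha_*$ and $\nu(U^k)\ge\nu-\frac12$. So $\alpha_k|Q(U^k)|\lesssim K/j$ as well.

Finally, (10) and $u_p-1\le p(u_1-1)\le p/z$ show that $-z\le W_i\le p$ on every set without a full column. Thus
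$$\frac{|W_i(U^k)|}p\le1+\frac z{p\alpha_k}\lesssim1+\frac1{j\alpha_k}.$$
Substituting into (13) completes the proof. ∎

Insert Lemma 3 and (12) into (15), and use $p\le1/j$. This gives
$$|\partial_c\partial_{c'}(\chi_jQ)|\lesssim\frac{p+1/j}{\alpha_km_k}+\frac K{jm_k^2}\lesssim\frac K{jm_k^2}.$$
Since $\omega_j\le2j/L^2$ and at most three indices contribute,
$$|\partial_c\partial_{c'}\Gamma|\le\frac{C_0}{L^2Km_k^2}$$
for a constant $C_0\ge1$ that does not depend on $C$.

Each of the two cells lowers $z$ by $z/m_k$. If $z\ge\zeta$, then (11) gives
$$\partial_c\partial_{c'}\Phi(z)\ge\frac{z^2}{m_k^2}\Phi''(z)\ge\frac C{4L^2Km_k^2}.$$
Choose $C=4C_0$. Then $\partial_c\partial_{c'}\Psi\ge0$ whenever $z\ge\zeta$.

**Step 5: Final bound.** Define
$$g=\frac{(\Psi-2\zeta)_+}{\Psi(\emptyset)-2\zeta}.$$
If $\Psi(U)\le2\zeta$, then $g$ vanishes on all supersets of $U$. Otherwise $z(U)\ge\zeta$, and Steps 3–4 with Lemma 4 show that all second differences of $g$ at $U$ are nonnegative. So $g$ is a profile.

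At $\mathbf 1$ we have $u_{p_j}\le e^{2p_j}\le2$, so every $\chi_j$ equals $1$. Moreover,
$$\frac{z_{i,p}}z=(1-p)\Big(1+\frac p{K-1}\Big)^{K-1}\le(1-p)e^p\le1-\frac{p^2}2.$$
Thus $Q_p\le-Kz/2$ and $\Gamma\ge(1-O(1/L))\,z/(2K)$. Also $\Phi(z)\ge z-O(1/(LK))$ and $\Psi(\emptyset)=\Phi(1)\le1$. Therefore
$$g(\mathbf 1)\ge\Big(1-\frac1K\Big)^K\Big(1+\frac1{2K}\Big)-O\Big(\frac1{LK}\Big)=\frac1e-O\Big(\frac1{K\log K}\Big).$$
With Theorem 1, this completes the proof of Theorem 3. ∎

## C Appendix for Section 4.3

We prove Theorem 4. Fix a small $\epsilon_0>0$.

**Step 1: A profile with a finite description.** By Lemma 4, multiplying a profile by $(1-|U|/D)_+$ gives a profile that vanishes on all sets of at least $D$ cells. Its value at $\mathbf 1$ drops by at most $K/D$. By symmetry, profiles with this vanishing property form a finite-dimensional rational polytope. So we may fix a profile $g$, given by a finite rational table, with $g(\mathbf 1)\ge\gamma_K-\epsilon_0$.

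**Step 2: Certificates.** Put $M=\lceil2/\epsilon_0\rceil$. Take a label cover instance of size $n$ from Lemma 6, with $\delta=\epsilon_0/M^2$. Identify its vertices with points of $\{0,1\}^d$, where $d=O(\log n)$. Choose a field $\mathbb F\supseteq\Sigma$ of size $q\ge M^2d$ with $q=O(d)$.

Consider the tree whose nodes are the strings over $\mathbb F$ of length at most $d$. For a vertex $u$, a *$u$-certificate* is a labeling $w$ of the nodes by field elements such that, at each node $t$ of depth $r<d$,
$$x\mapsto w(t,x)\text{ is affine},\qquad w(t)=w(t,u_{r+1}).$$
Certificates have two properties.

- If $F:\mathbb F^d\to\mathbb F$ is multilinear, then $w(t)=F(t,u_{r+1},\dots,u_d)$ is a $u$-certificate. Its root has label $F(u)$, and its leaves are labeled by $F$.
- Two $u$-certificates with different root labels agree on at most a $d/q$ fraction of the leaves. Indeed, if they differ at a node, then their affine maps there are distinct, so they agree on at most one child.

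**Step 3: The instance.** In the first step, each agent draws a uniformly random edge $(u,v)$. In the second, it chooses a pair of labels satisfying that edge. During the next $q^d$ steps it visits the leaves in lexicographic order. As it does so, it builds a $u$-certificate and a $v$-certificate whose roots carry the chosen labels.

Precisely, the action at a leaf lists the $2d$ affine maps of the two certificates along the path to that leaf. The state records the agent's index, its edge and labels, the current leaf, and the list used at the previous leaf. An action is *legal* if it satisfies the certificate equations along the path and agrees with the stored list at shared nodes.

A legal action always exists, since constant maps can be used at new nodes. An illegal action is treated as a default legal one. The leaves below any node are consecutive, so each trajectory defines two complete certificates.

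If both certificates of agent $i$ give the current leaf the same label $x$, we say that the agent *outputs* $x$. We then associate its state-action pair with the cell $(i,x)$. All other pairs have no cell. The reward is $1-g$ evaluated on the associated cells. The instance has size $\mathrm{poly}(n)\,q^{O(d)}=n^{O(\log\log n)}$.

**Step 4: Completeness.** Suppose some labeling satisfies every edge, and let $F$ be a multilinear extension of it. Each agent can build the certificates of $F$ using only its own state. All agents then output $F(t)$ at leaf $t$ and fill a column. So $V^{\rm dec}=V^*=q^d$.

**Step 5: Soundness.** Suppose no labeling satisfies more than a $\delta$ fraction of the edges. An optimal decomposable policy may be taken deterministic, since each agent faces an ordinary MDP once the others' policies are fixed.

Fix agents $i\ne i'$ and condition on the output string $\sigma$ of $i'$. The edge of agent $i$ remains uniform. Let $\mathcal L(u)$ be the set of root labels of those $u$-certificates that agree with $\sigma$ on at least an $\epsilon_0$ fraction of all leaves. Then $|\mathcal L(u)|<M$. Otherwise, inclusion-exclusion applied to $M$ agreement sets would give
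$$1\ge M\epsilon_0-\binom M2\frac dq>1.$$

Call an edge $(u,v)$ *good* if, on drawing it, agent $i$ agrees with $\sigma$ on at least an $\epsilon_0$ fraction of the leaves. A good edge is satisfied by a pair in $\mathcal L(u)\times\mathcal L(v)$. Label each vertex by a uniformly random element of $\mathcal L(u)\cap\Sigma$, or arbitrarily if this set is empty. Each good edge is then satisfied with probability at least $1/M^2$. So at most a fraction $\delta M^2=\epsilon_0$ of the edges are good.

It follows that any two agents have equal outputs on an expected fraction of at most $2\epsilon_0$ of the leaves. At a leaf where no two outputs are equal, the reward is at most $1-g(\mathbf 1)\le\rho_K+\epsilon_0$. Hence
$$V^{\rm dec}\le\big(\rho_K+(K^2+1)\epsilon_0\big)q^d.$$

Choose $\epsilon_0<\epsilon/(K^2+1)$. For fixed $K$, the value of a policy can be computed in polynomial time. An algorithm with ratio $\rho_K+\epsilon$ would therefore distinguish the two cases in time $n^{O(\log\log n)}$. It needs to succeed only on the instances of Step 4, where $V^{\rm dec}=V^*$. ∎

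## D Appendix for Section 4.4

**Proof of Corollary 5.** Before each episode, let $N=N_{i,h}(s,a)$ be the visit count and $\widehat P$ the empirical kernel. Define
$$\underline P_{i,h}(s'\mid s,a)=\Big(\sqrt{\widehat P_{i,h}(s'\mid s,a)}-\sqrt{\iota/N}\Big)_+^2,$$
with $\underline P=0$ when $N=0$. Send the missing probability to a new absorbing state $\bot$, and let the reward be $1$ whenever some agent is at $\bot$. By Lemma 4 this reward is monotone and submodular, so we have a MARLS instance $\widetilde M$. The learner plays the output $\pi$ of Algorithm 1 on $\widetilde M$.

By Lemma 7 and a union bound, with probability at least $1-1/T$ we have $\big|\sqrt{\widehat P}-\sqrt P\big|\le\sqrt{\iota/N}$ for all entries in all episodes. In that case $0\le P-\underline P\le4\sqrt{P\iota/N}$ entrywise. By Cauchy–Schwarz, the missing probability at $(s,a)$ is at most
$$b_{i,h}(s,a)=4\sqrt{S\iota/\max\{N,1\}}.$$

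Couple the two models by diverting each true transition to $\bot$ with probability $1-\underline P/P$. Rewards agree until the first diversion, and afterwards $\widetilde M$ pays $1$ at every step. Therefore
$$\rho_KV^*\le\rho_KV^*_{\widetilde M}\le V^\pi_{\widetilde M}\le V^\pi+H\sum_{i,h}\mathbb E_\pi\,b_{i,h}(s_h^i,a_h^i).$$

For each $i$ and $h$, the sum of $\max\{N,1\}^{-1/2}$ over the pairs visited in $T$ episodes is at most $3\sqrt{SAT}$. The failure event contributes at most $H$ in expectation. This proves the regret bound. The last claim of the corollary follows from Definition 1. ∎

## E Technical Lemmas

**Lemma 4.** *Let $F$ be a nonincreasing set function, and let $\psi$ be convex and nondecreasing. If $\partial_c\partial_{c'}F(U)\ge0$, then $\partial_c\partial_{c'}(\psi\circ F)(U)\ge0$. Also, the class of nonnegative, nonincreasing, supermodular functions is closed under products.*

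**Proof.** Put $\Delta=F(U)-F(U+c)\ge0$. By convexity and $F(U)\ge F(U+c')$,
$$\psi(F(U))-\psi(F(U)-\Delta)\ge\psi(F(U+c'))-\psi(F(U+c')-\Delta).$$
Since $F(U+c')-\Delta\le F(U+c+c')$, the first claim follows.

For the second, write
$$-\partial_c(FG)(U)=F(U)\,(-\partial_cG(U))+G(U+c)\,(-\partial_cF(U)).$$
Every factor on the right is nonnegative and nonincreasing in $U$. ∎

**Lemma 5.** *Say that $X$ dominates $X'$ if $\mathbb E\phi(X)\ge\mathbb E\phi(X')$ for all bounded convex $\phi$ on $\mathbb N_0$.*

(a) *Every $\mathbb N_0$-valued variable with mean $b\le1$ dominates* Bernoulli$(b)$.

(b) *The equal mixture of $0$ and* Poisson$(2b)$ *dominates* Poisson$(b)$.

(c) *Replacing independent coordinates by independent dominating ones cannot lower the expectation of a bounded function that is convex in each coordinate.*

**Proof.** Part (a) follows from $\phi(n)\ge\phi(0)+n(\phi(1)-\phi(0))$. For (b), the second derivative of $b\mapsto\mathbb E\phi(\mathrm{Poisson}(b))$ is an expected second difference of $\phi$, so this map is convex. For (c), replace one coordinate at a time. ∎

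**Lemma 6** (Label cover [17, 18]). *For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite graph with a nonempty relation in $\Sigma^2$ on each edge, distinguish the case that some labeling of the vertices satisfies every edge from the case that every labeling satisfies at most a $\delta$ fraction of the edges.*

**Lemma 7** (Okamoto's inequality [19]). *If $\hat p$ is the mean of $N$ independent* Bernoulli$(p)$ *variables, then $\Pr\big(|\sqrt{\hat p}-\sqrt p|\ge t\big)\le2e^{-Nt^2}$ for all $t>0$.*
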